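# On the Team Selection Problem with Thin Profit Margins

Claude

*Autonomous unpublished manuscript*

**Abstract –** We study the problem of hiring a team of maximum profit, where profit is expected output less wages and a convex cost of the team size. Known algorithms guarantee a fraction of order $\delta$ of the optimum, where $\delta$ is the profit margin of an optimal team, and this is best possible for general submodular utilities. We show that the dependence on the margin can be exponentially better when individual performances are independent and finitely supported. Let $L=\lceil\log_2(4/\delta)\rceil$. For best-shot, top-$m$ and CES production, with $m$ fixed and a fixed rational exponent above one, we give a polynomial-time $\Omega(1/(L\log L))$-approximation. For each of these functions, it is NP-hard to guarantee $1/L^{1-\epsilon}$ of the optimum, or $1/n^{1-\epsilon}$ with $n$ candidates. The best-shot case is the simultaneous search problem of economics. An algorithm that sees only individual replication test scores and costs achieves $\Omega(1/(L\log L+\log n))$. Given an oracle for expected output, both guarantees extend to all symmetric monotone submodular production functions that satisfy a concavity condition. Without that condition, and given oracles for expected output and marginal output, we obtain a constant factor in time quasi-polynomial in the instance size and $1/\delta$. For concave functions of total production, a polylogarithmic guarantee in polynomial time is impossible unless P = NP.

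**Keywords:** Team Performance, Profit Maximization, Simultaneous Search, Test Scores, Submodular Functions

## 1 Introduction

An organization that hires a team keeps only the difference between what the team produces and what it costs. In a competitive labour market this difference is a small part of either quantity. A team whose output is within one percent of the best possible may then earn nothing. The same difficulty arises when a platform pays several workers to attempt a task, or when a firm funds several prototypes and keeps the best one.

Vojnović and Yun [VY16] formalized this as the *team selection problem*: choose a set $S$ of individuals that maximizes $p(S)=u(S)-c(S)$, where $u$ is a monotone submodular utility and $c$ is a hiring cost. Their guarantee for the greedy algorithm depends on the ratio $a$ of utility to cost in an optimal team. For $a\le e$ it equals $1-\log(a)/(a-1)$. In terms of the *profit margin* $\delta=1-1/a$, this is about $\delta/2$ when $\delta$ is small. For general submodular utilities, no polynomial-time algorithm does better unless P = NP [FIMN13].

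The second part of [VY16] concerns a *stochastic model of team production*, in which $u(S)$ is the expected value of a symmetric function of independent individual performances. There, under suitable conditions, an individual can be judged by the output of a team of his or her independent replicas. Those results concern teams of a prescribed size, with no cost subtracted. They lose a constant fraction of the utility, and so give no guarantee on a thin profit.

In this paper we ask how much *profit* can be guaranteed in the stochastic model. We find that replication can be made exponentially accurate, at the price of setting aside a few team members. This determines the approximability of the problem, up to lower-order factors, for best-shot, top-$m$ and CES production.

**Summary of Main Contributions** Performances are independent and finitely supported, production is symmetric, monotone and submodular, and $L=\lceil\log_2(4/\delta)\rceil$.

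1. We prove a *replication inequality* (Theorem 1). After $O(L\log L)$ members of any team are set aside, the others can be replaced by a thinned Poisson population of replicas. Per unit of hiring, this loses at most a $2^{-L}$ fraction of their contribution.
2. If the output of a Poisson population is concave in its composition, we obtain an $\Omega(1/(L\log L))$-approximation in polynomial time (Theorem 2). This covers best-shot, top-$m$, CES and success-probability production. Replication test scores alone achieve almost the same guarantee (Theorem 3). The greedy algorithm can earn only an $O(\delta)$ fraction, even for best-shot production (Proposition 1).
3. The exponent of $L$ is optimal. For best-shot, top-$m$ and nonlinear CES production with equal wages, it is NP-hard to guarantee $1/L^{1-\epsilon}$ or $1/n^{1-\epsilon}$ of the optimum (Theorem 6).
4. Without concavity, we obtain a constant factor in time quasi-polynomial in the instance size and $1/\delta$, and an $\Omega((\delta/n)^\epsilon)$-approximation in polynomial time (Theorem 4). For concave functions of total production, a guarantee of $1/L^d$ is NP-hard for every constant $d$ (Theorem 7).
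5. For a class that includes best-shot and nonlinear CES production, we obtain a $(1-\epsilon)$-approximation by solving $n^{O(\epsilon^{-1}\log(2/(\epsilon\delta)))}$ concave programs (Theorem 5).

The algorithms evaluate expectations through oracles specified in Section 3. For the four families in item 2, Theorems 2, 3 and 5 need no oracle.

Section 2 discusses related work and Section 3 defines the problem. Section 4 proves the replication inequality. Section 5 presents the algorithms and Section 6 the lower bounds. Section 7 concludes.

## 2 Related Work

Guarantees for profit that depend on the ratio $a$ go back to [KPR98]. For linear costs, [FIMN13] obtained the ratio $1-\log(a)/(a-1)$ and a matching hardness result. [VY16] treated convex costs of the team size. Later work on a submodular function minus a linear one guarantees $(1-1/e)u(S^*)-c(S^*)$, up to a small error [SVW17, HFWK19], or the bound of [FIMN13] again [JYY+21]. All of these are at most $O(\delta)$ times the optimum profit.

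For best-shot production, the problem is to maximize $\mathbf E[\max_{i\in S}X_i]-c(S)$. This is *simultaneous search*, introduced for identical distributions by [Sti61]. Its sequential counterpart is solved by an index rule [Wei79]. [CS06] showed that the greedy algorithm is optimal when each $X_i$ has a single nonzero value and the cost is a convex function of $|S|$; see also [KR15]. For general independent distributions, we know of no earlier inapproximability result, and of no polynomial-time guarantee better than order $\delta$.

Under a cardinality constraint, approximation schemes are known for the expected maximum and the expected top-$m$ sum [CHL+16, MNPR20, SS21, Liu26]. Their error is an $\epsilon$ fraction of the utility. A guarantee on profit would need $\epsilon<\delta$, and these schemes are not fully polynomial.

Test scores were introduced by [KR15]. Replication test scores are due to [VY16], and were developed for welfare and budget constraints in [SVY21, LVY23]. Related sketches appear in [VW22]. These results approximate utility within a constant or logarithmic factor.

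We use several known tools. Poisson rounding was used to obtain concave programs in [DRY11]. Integrating marginal values along a diagonal is due to [Owe72, AS74], and pipage rounding to [AS04, CCPV11]. Lemma 3 is a total-sensitivity bound in the sense of [LS10]. We bound a convex cost by its chord, as in [VY16].

*Table 1: Fraction of the optimum profit obtainable in polynomial time, for small $\delta$.*

| Utility function | Guarantee | NP-hard |
|---|---|---|
| monotone submodular | about $\delta/2$ [FIMN13, VY16] | any better ratio [FIMN13] |
| independent; best-shot, top-$m$, nonlinear CES | $\Omega(1/(L\log L))$ (Theorem 2) | $1/L^{1-\epsilon}$ (Theorem 6) |
| independent; general production | $\Omega((\delta/n)^\epsilon)$, with oracles (Theorem 4) | $1/L^d$ for every $d$, on explicit inputs (Theorem 7) |

## 3 Profit Maximization, Production and Cost Functions

**Team Selection Problem** Let $N=\{1,\dots,n\}$. The cost of a team $S\subseteq N$ is
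$$c(S)=\sum_{i\in S}c_i+C(|S|),$$
where $c_i\ge0$ are wages and $C$ is nondecreasing and convex with $C(0)=0$. We allow $C$ to be infinite beyond some size, which expresses a cardinality constraint. The profit is $p(S)=u(S)-c(S)$.

Fix an optimal team $S^*$, and write $p^*=p(S^*)$, $u^*=u(S^*)$ and $k=|S^*|$. We assume $p^*>0$, and define
$$\delta=p^*/u^*,\qquad L=\lceil\log_2(4/\delta)\rceil,\qquad \eta=2^{-L},\qquad h=2L(1+\ln L).$$

**Stochastic Model of Team Production** The performances $X_1,\dots,X_n$ are independent and take values in $\{0,t_1,\dots,t_M\}$, where $0<t_1<\dots<t_M$. Let $G_i(j)=\Pr[X_i\ge t_j]$.

A *configuration* is a finite multiset of performances, with zeros ignored. We write $A\preceq B$ if, for each $j$, the configuration $B$ has at least as many elements of value at least $t_j$ as $A$ does. A production function $f$ assigns an output to each configuration, with $f(\emptyset)=0$. The utility is $u(S)=\mathbf E[f(X_S)]$.

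Let $\Delta(y\mid A)$ be the increase in $f$ when $y$ is added to $A$. We assume throughout:

**(S)** $\;0\le\Delta(y\mid B)\le\Delta(y\mid A)$ whenever $A\preceq B$.

This holds for every symmetric, monotone, lattice-submodular function for which a zero performance contributes nothing, which is the setting of [SVY21]. It implies that $u$ is monotone and submodular.

**A Catalogue of Production Functions** The following examples from [VY16] satisfy (S).

1. *Total production*: $g(\sum_{y\in A}y)$, where $g$ is concave and nondecreasing with $g(0)=0$.
2. *Best-shot*: the largest element of $A$.
3. *Top-$m$*: the sum of the $m$ largest elements of $A$, or of all of them if there are fewer.
4. *CES*: $(\sum_{y\in A}y^\gamma)^{1/\gamma}$. We take $\gamma>1$ to be a fixed rational number.
5. *Success-probability*: $1-\prod_{y\in A}(1-\phi(y))$, where $\phi$ is nondecreasing with values in $[0,1]$ and $\phi(0)=0$.

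We call $f$ *disjunctive* if it is an integral of success-probability functions against a nonnegative measure. Best-shot and CES production are disjunctive (Appendix A).

**Replicated Teams** A replica of individual $i$ has an independent performance distributed as $X_i$. For $x\in\mathbf R_+^n$, let $U(x)$ be the expected output when each $i$ is represented by an independent Poisson number of replicas, with mean $x_i$.

For $x\in[0,1]^n$ and $H\subseteq N$, define $U_H(x)$ in the same way, but with Bernoulli counts for the members of $H$. Thus $U_\emptyset=U$, and $V=U_N$ is the multilinear extension of $u$. Some results use the following condition:

**(C)** $\;U$ is concave on $\mathbf R_+^n$.

It holds for top-$m$ production and for all disjunctive production functions (Appendix A).

**Cost Functions** Interpolate $C$ linearly between integers, and let $c(x)=\sum_i c_ix_i+C(\sum_i x_i)$. By convexity, for disjoint sets $H,T$ and $\beta\in[0,1]$,
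$$c(\beta\mathbf 1_T)\le\beta\,c(T),\qquad c(H)+c(T)\le c(H\cup T).\tag{1}$$
Let $w=\max_i p(\{i\})$. Since $u$ is subadditive, (1) gives
$$p(H)\le|H|\,w.\tag{2}$$
In particular, $0<w\le p^*$.

**Computation** The distributions, costs and values $u(\{i\})$ are given as rational numbers. We assume an oracle that evaluates $U_H(x)$ to a requested number of bits. Appendix A implements it in polynomial time for examples 2–5.

We state guarantees for exact arithmetic. Evaluations and concave maximizations [GLS88] can be carried out to additive error $2^{-b}w$ with overhead polynomial in $b$. This changes each guarantee by an arbitrarily small relative amount. Only Theorems 4 and 5 take $\delta$ as input, and there any positive lower bound on the margin may be used in its place.

## 4 Replicated Teams and the Replication Inequality

### 4.1 Shares and Rounding

A *profile* is a nonincreasing vector $\Lambda\in\mathbf R_+^M$. Let $Z$ be a unit-rate Poisson process. Define $\Pi(\Lambda)$ to be the random configuration with $Z(\Lambda(j))$ elements of value at least $t_j$, for each $j$. The replicas in the definition of $U(x)$ form a configuration distributed as $\Pi(\lambda_x)$, where $\lambda_x=\sum_i x_iG_i$.

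The *share* of individual $i$ against a profile $\Lambda$ is
$$\sigma_i(\Lambda)=\int_0^1\mathbf E\big[\Delta(X_i\mid\Pi(\theta\Lambda))\big]\,d\theta,$$
where $X_i$ is independent of the configuration. By (S), $0\le\sigma_i(\Lambda)\le u(\{i\})$.

**Lemma 1** *The following claims hold.*

1. $U(x)=\sum_i x_i\sigma_i(\lambda_x)$.
2. *If $\zeta\ge0$ and $\Lambda(j)\le\Lambda'(j)+\zeta$ for all $j$, then $\sigma_i(\Lambda)\ge(1-\zeta)\sigma_i(\Lambda')$.*

**Proof** Output grows at most linearly in the number of replicas, so the Poisson probabilities may be differentiated term by term. This gives $\partial U(x)/\partial x_i=\mathbf E[\Delta(X_i\mid\Pi(\lambda_x))]$. Integrating along the segment from $0$ to $x$ proves Claim 1.

Using the same process $Z$, we have $\Pi(\theta\Lambda)\preceq\Pi(\theta\Lambda'+\theta\zeta)$. The latter is distributed as $\Pi(\theta\Lambda')$ together with an independent Poisson number of copies of $t_M$, with mean $\theta\zeta$. That number is zero with probability at least $1-\zeta$. Claim 2 follows from (S). ■

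**Lemma 2** *Let $x\in[0,1]^n$ have finite cost. Then $U_H(x)\le V(x)$ for every $H$, and a team $S$ with $p(S)\ge V(x)-c(x)$ can be found in polynomial time.*

**Proof** Fix the counts of all individuals except $i$. Let $\varphi(r)$ be the expected output with $r$ replicas of $i$. By (S), the increments of $\varphi$ are nonincreasing, so
$$\varphi(r)\le\varphi(0)+r\,(\varphi(1)-\varphi(0)),$$
with equality for $r\in\{0,1\}$. Replacing a Poisson count by a Bernoulli count with the same mean therefore cannot reduce expected output. Doing this one individual at a time proves the first claim.

Suppose that $x_i$ and $x_j$ are both fractional. Since $u$ is submodular, $V$ is convex in the direction $e_i-e_j$, while $c$ is affine in that direction. We can thus make one of these coordinates integral without decreasing $V-c$. When one fractional coordinate remains, both $V$ and $c$ are affine in it, and we move it to the better endpoint. ■

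### 4.2 The Replication Inequality

We now need a converse to Lemma 2. The difficulty is that replicas of one individual make each other redundant, while the individual does not make himself or herself redundant. This extra loss can exceed the whole profit. The next theorem shows that, up to an exponentially small error, it can be attributed to a few individuals chosen by quantile test scores.

**Theorem 1 (replication inequality)** *Assume (S). For every team $S$ and integer $L\ge1$, there is a set $H\subseteq S$ with $|H|\le2L(1+\ln L)$ such that, for $T=S\setminus H$,*
$$13\,U\!\left(\tfrac1{13}\mathbf 1_T\right)\ \ge\ (1-2^{-L})\,\big(u(S)-u(H)\big).$$

The population on the left costs at most $c(T)/13$. Utility and cost are thus scaled by the same factor, and the only additive error in profit is at most $2^{-L}u(S)$.

**Proof** For $\ell=1,\dots,L$, give each $i\in S$ the quantile score $\max\{j:G_i(j)>2^{-\ell}\}$, taken to be $0$ if there is no such $j$. Let $H_\ell$ consist of the $\lfloor2L/\ell\rfloor$ members with the largest scores, or of all of $S$ if $S$ is smaller than that. The set $H=\bigcup_\ell H_\ell$ satisfies the size bound. Assume $T\neq\emptyset$, and define
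$$\mu=\frac1{13}\sum_{i\in T}G_i,\qquad z_r=\frac r6\,2^{-L/r}\quad(r=1,2,\dots).$$
The sequence $z_r$ increases to infinity. Let $J(j)$ be the number of indices $r$ with $z_r<\mu(j)$. Then $J$ is nonincreasing in $j$.

*Step 1: removing a few members leaves enough probability mass.* We claim that if $J(j)\ge1$, then
$$\sum_{l\in S\setminus D}G_l(j)\ge\mu(j)\quad\text{for every }D\subseteq S\text{ with }|D|\le J(j).\tag{3}$$
Let $r=J(j)$ and $b=\max_{l\in T}G_l(j)$. If $rb\le12\mu(j)$, then the members of $T\setminus D$ alone contribute at least $13\mu(j)-rb\ge\mu(j)$.

Otherwise, $b>12\mu(j)/r>12z_r/r=2^{1-L/r}$. Let $\ell\ge1$ be the integer with $2^{-\ell}<b\le2^{1-\ell}$. Then $\ell<L/r$, so $H_\ell$ is defined and $\lfloor2L/\ell\rfloor\ge2r$. Some member $l$ outside $H_\ell$ has $G_l(j)>2^{-\ell}$. Hence $H_\ell$ has at least $2r$ members, and each of them has $G_l(j)>2^{-\ell}\ge b/2$. At least $r$ of them lie outside $D$, and they contribute more than $rb/2>6\mu(j)$. This proves (3).

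*Step 2: the team dominates a capped Poisson configuration.* Fix $i\in T$ and $\theta\in[0,1]$. Let $\psi(A)=\mathbf E[\Delta(X_i\mid A)]$. This function is bounded, nonnegative and nonincreasing for $\preceq$.

Form a random team from all of $H$, adding each member of $T\setminus\{i\}$ independently with probability $\theta$. Let $d_i(\theta)$ be the expected value of $\psi$ at the performances of this team.

Give each $l\in S\setminus\{i\}$ an independent clock that rings at most once. Time runs through $M$ unit intervals, labelled $M,M-1,\dots,1$ in this order. During interval $j$, clock $l$ rings at rate $\theta\Pr[X_l=t_j]$ if it has not rung before. Set $Y_l=t_j$ if it rings in interval $j$, and $Y_l=0$ if it never rings. Then
$$\Pr[Y_l\ge t_j]=1-e^{-\theta G_l(j)}\le\theta G_l(j).$$
So $Y_l$ is stochastically smaller than the contribution of $l$ to the random team. By independence, the configuration $Y=(Y_l)$ satisfies
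$$\mathbf E[\psi(Y)]\ge d_i(\theta).\tag{4}$$

Let $\Gamma(\tau)$ be the integral, up to time $\tau$, of the total rate of the clocks that have not yet rung. The clocks can be generated from a unit-rate Poisson process $Z$ as follows. A ring occurs whenever $\Gamma$ reaches a point of $Z$. It is assigned to a clock that has not yet rung, with probability proportional to that clock's current rate. This is the standard random time change [DV03, Section 7.4].

Let $\tau_j$ be the end of interval $j$. The number of elements of $Y$ of value at least $t_j$ is then $N_j=Z(\Gamma(\tau_j))$.

Suppose that $N_j<J(j)$. Let $D$ consist of $i$ and the individuals whose clocks have rung by time $\tau_j$, so that $|D|\le J(j)$. Every other clock $l$ has contributed its full amount $\theta G_l(j)$ to $\Gamma(\tau_j)$. By (3), $\Gamma(\tau_j)\ge\theta\mu(j)$. In all cases, therefore,
$$N_j\ge\min\{Z(\theta\mu(j)),\,J(j)\}.$$
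The right-hand side is nonincreasing in $j$, so it defines a configuration $\bar\Pi$ with $\bar\Pi\preceq Y$. By (4),
$$\mathbf E[\psi(\bar\Pi)]\ge d_i(\theta).\tag{5}$$

*Step 3: removing the cap.* Let $\mathcal E$ be the event that $Z(\theta\mu(j))\le J(j)$ for all $j$. On this event, $\bar\Pi=\Pi(\theta\mu)$. If the event fails at $j$, then $r=J(j)+1$ satisfies $z_r\ge\mu(j)$, and hence $Z(z_r)\ge r$. It follows that
$$\Pr[\mathcal E^c]\le\sum_{r\ge1}\frac{z_r^r}{r!}\le\sum_{r\ge1}\Big(\frac{ez_r}{r}\Big)^r=2^{-L}\sum_{r\ge1}\Big(\frac e6\Big)^r\le2^{-L}.$$

The multiplicities of $t_1,\dots,t_M$ in $\Pi(\theta\mu)$ are independent. Both $\psi(\bar\Pi)$ and $\mathbf 1_{\mathcal E}$ are nonincreasing functions of them, so they are nonnegatively correlated by Harris's inequality [Har60]. Using (5),
$$\mathbf E[\psi(\Pi(\theta\mu))]\ge\mathbf E[\psi(\bar\Pi)\mathbf 1_{\mathcal E}]\ge\Pr[\mathcal E]\,\mathbf E[\psi(\bar\Pi)]\ge(1-2^{-L})\,d_i(\theta).\tag{6}$$

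*Step 4: integration.* We have $\sum_{i\in T}d_i(\theta)=\frac d{d\theta}V(\mathbf 1_H+\theta\mathbf 1_T)$. Summing (6) over $i\in T$ and integrating over $\theta$ gives
$$\sum_{i\in T}\sigma_i(\mu)\ge(1-2^{-L})(u(S)-u(H)).$$
By Lemma 1, the left-hand side equals $13\,U(\mathbf 1_T/13)$. ■

**Corollary 1** *Assume (S). There is a partition $S^*=H\cup T$ with $|H|\le h$ and the following property. Let $\mu=\frac1{13}\sum_{i\in T}G_i$. For any profiles $\Lambda_i\le\mu+\eta$, $i\in T$,*
$$u(H)+\sum_{i\in T}\sigma_i(\Lambda_i)-c(S^*)\ge p^*/2.$$

**Proof** By Theorem 1 and Lemma 1, the left-hand side is at least
$$u(H)+(1-\eta)^2(u^*-u(H))-c(S^*)\ge p^*-2\eta u^*.$$
The claim follows since $\eta\le\delta/4$. ■

## 5 Algorithms and Their Approximation Guarantees

### 5.1 A Concave Program

Consider the following algorithm:

> Maximize $U(x)-c(x)$ over $x\in[0,1]^n$.
> Round the maximizer by Lemma 2.
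> Output the better of the resulting team and the most profitable single individual.

**Theorem 2** *Under (S) and (C), this algorithm runs in polynomial time and earns a profit of at least*
$$\frac{p^*}{26+4L(1+\ln L)}.$$

**Proof** By (C), the first step is a concave maximization. Let $P$ be its value, and take $H,T,\mu$ from Corollary 1. The point $\mathbf 1_T/13$ is feasible, so Lemma 1 and (1) give
$$13P\ge\sum_{i\in T}\sigma_i(\mu)-c(T).$$
By (1) and Corollary 1, $p(H)+13P\ge p^*/2$. By (2), $p(H)\le hw$. The algorithm earns at least $\max\{w,P\}\ge p^*/(2h+26)$. ■

### 5.2 Replication Test Scores

Almost the same guarantee is possible without evaluating any team of distinct individuals. Let $K$ be the least power of two with $K\ge n$. For *levels* $r\in\{1,2,4,\dots,K\}$, define the test scores
$$s_i(1)=u(\{i\})-c_i,\qquad s_i(r)=\frac{U(re_i)}r-c_i\quad(r\ge2).$$
For $r\ge2$, this is the output per head, net of wage, of a Poisson team of replicas of $i$ with mean size $r$.

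The *test-score algorithm* chooses a team $S$ and levels $(r_i)_{i\in S}$ that maximize
$$\sum_{i\in S}s_i(r_i)-C(|S|)\quad\text{subject to}\quad\sum_{i\in S}\frac1{r_i}\le1.\tag{7}$$
All weights $1/r_i$ are multiples of $1/K$. Dynamic programming over the team size and the total weight therefore solves (7) in polynomial time.

**Theorem 3** *Under (S) and (C), the test-score algorithm earns a profit of $\Omega\big(p^*/(L\log L+\log k)\big)$.*

The proof uses a counting lemma.

**Lemma 3** *Let $T\subseteq N$, $\beta>0$ and $0<\zeta\le\xi$. Let $\Lambda=\zeta+\beta\sum_{i\in T}G_i$. With an empty maximum read as zero,*
$$\sum_{i\in T}\ \max_{j:\Lambda(j)\le\xi}\frac{G_i(j)}{\Lambda(j)}\le\frac2\beta\Big(1+\log_2\frac\xi\zeta\Big).$$

**Proof** Group the indices $j$ with $\Lambda(j)\le\xi$ by the value of $\lfloor\log_2(\Lambda(j)/\zeta)\rfloor$. There are at most $1+\log_2(\xi/\zeta)$ groups. If $j_0$ is the smallest index in the group of $j$, then $G_i(j)/\Lambda(j)\le2G_i(j_0)/\Lambda(j_0)$. For each group, these bounds sum over $i\in T$ to at most $2/\beta$. ■

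**Proof of Theorem 3** We first show that a feasible solution of (7) has profit at least its objective value. If some $r_i=1$, then $S=\{i\}$ and the two are equal. Otherwise, $\mathbf 1_S$ is a convex combination of the origin and the points $r_ie_i$, where $r_ie_i$ has weight $1/r_i$. By Lemma 2 and (C),
$$u(S)\ge U(\mathbf 1_S)\ge\sum_{i\in S}\frac{U(r_ie_i)}{r_i},$$
as required.

It remains to exhibit a good feasible solution. Take $H,T,\mu$ from Corollary 1. For $i\in T$, let $\rho_i=\max_jG_i(j)/(\mu(j)+\eta)$. Since $\mu+\eta\le k$, Lemma 3 gives
$$\sum_{i\in T}\rho_i\le26(1+L+\log_2k).$$
For $i\in T$, let $r_i$ be the largest level with $r_i\rho_i\le1$, or $1$ if there is none. Then $1/r_i\le2\rho_i+1/K$. For $i\in H$, let $r_i=1$. The total weight of $S^*$ is at most
$$W=h+52(1+L+\log_2k)+1.$$

If $i\in T$ and $r_i\ge2$, then $s_i(r_i)+c_i=\sigma_i(r_iG_i)$ by Lemma 1, and $r_iG_i\le\mu+\eta$. If $i\in T$ and $r_i=1$, then $s_i(1)+c_i\ge\sigma_i(\mu)$. Also, $\sum_{i\in H}u(\{i\})\ge u(H)$. Corollary 1 now yields
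$$\sum_{i\in S^*}s_i(r_i)-C(k)\ge p^*/2.$$

Split $S^*$ into groups of weight at most one, opening a new group only when the next member does not fit. Any two consecutive groups weigh more than one together, so there are at most $2W+1$ groups. Since $C$ is superadditive, their objective values sum to at least $p^*/2$. One of them has value at least $p^*/(4W+2)$. ■

### 5.3 General Production Functions

Theorem 1 does not use (C). When (C) fails, we replace the concave program by a search over profiles. In this subsection, we assume that the oracle also returns the shares $\sigma_i(\Lambda)$.

**Theorem 4** *Assume (S), and let $\delta$ be given.*

1. *A profit of at least $p^*/54$ can be earned in time $(n+M)^{O(\log n+L\log L)}$ times a polynomial in the input size.*
2. *For every fixed $\epsilon>0$, a profit of $\Omega((\delta/n)^\epsilon p^*)$ can be earned in polynomial time.*

**Proof** Fix an integer $B\ge2$, and let $E=\lfloor\log_B(n/\eta)\rfloor$. There are at most $(M+1)^E$ profiles with entries in the grid $\{\eta,\eta B,\dots,\eta B^E\}$. For each such $\Lambda$, solve
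$$\max\Big\{\sum_ix_i\sigma_i(\Lambda)-c(x)\ :\ x\in[0,1]^n,\ \lambda_x\le\Lambda\Big\}.$$
This is a linear program, because $c$ is convex and piecewise linear. By Lemma 1, the objective at a feasible $x$ is at most $U(x)-c(x)$. Lemma 2 therefore gives a team whose profit is at least the largest value $P$ among these programs.

Take $H,T,\mu$ from Corollary 1, and let $\Lambda$ be $\mu+\eta$ rounded down to the grid. Since $\mu+\eta\le n$, we have $\mu/B\le\Lambda\le\mu+\eta$. So $x=\mathbf 1_T/(13B)$ is feasible for $\Lambda$. By (1) and Corollary 1,
$$p(H)+13BP\ge p^*/2.$$

For Claim 1, take $B=2$ and also try every team with at most $h$ members. The best team found earns at least $p^*/54$.

For Claim 2, take $B=\lceil(n/\eta)^\epsilon\rceil$, so that $E\le1/\epsilon$, and also try every single individual. By (2), the best team found earns at least $p^*/(2h+26B)$. ■

### 5.4 Disjunctive Production Functions

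For disjunctive production, the constant $13$ can be brought arbitrarily close to one.

**Theorem 5** *Let $f$ be disjunctive, and let $\delta$ and $\epsilon\in(0,1)$ be given. A profit of at least $(1-\epsilon)^2p^*$ can be earned in time $n^{O(\epsilon^{-1}\log(2/(\epsilon\delta)))}$ times a polynomial in the input size.*

**Proof** Let $\zeta=\epsilon\delta$. For each $H\subseteq N$ with $|H|\le(2/\epsilon)(1+\log_2(1/\zeta))$, maximize $U_H(x)-c(x)$ over $x\in[0,1]^n$, with $x_i$ fixed at $1-\epsilon$ for $i\in H$. This objective is concave in the free coordinates, by (9) in Appendix A. Round the best solution by Lemma 2.

For the analysis, let $H$ consist of those $i\in S^*$ for which $G_i(j)>\zeta+\epsilon\sum_{l\in S^*}G_l(j)$ for some $j$. By Lemma 3 with $\xi=1$, this set is among those tried. Let $T=S^*\setminus H$ and $x=(1-\epsilon)\mathbf 1_{S^*}$. We claim that
$$U_H(x)\ge(1-\epsilon)(1-\zeta)\,u^*.\tag{8}$$
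Together with (1), this gives $U_H(x)-c(x)\ge(1-\epsilon)(p^*-\zeta u^*)\ge(1-\epsilon)^2p^*$.

The definition of $H$ involves only the distributions of the members of $S^*$. By linearity, it suffices to prove (8) for each success-probability function $\phi$ in the representation of $f$. Let $q_l=\mathbf E[\phi(X_l)]$ and $q(A)=\sum_{l\in A}q_l$. Each $q_l$ is the same nonnegative combination of $G_l(1),\dots,G_l(M)$, with total weight at most one. Hence $q_i\le\zeta+\epsilon q(S^*)$ for $i\in T$.

By (9), for $i\in S^*$ the partial derivatives at $\theta x$ and at $\theta\mathbf 1_{S^*}$ are
$$\partial_iU_H=q_i\,e^{-\theta(1-\epsilon)q(T)}\prod_{l\in H\setminus\{i\}}\big(1-\theta(1-\epsilon)q_l\big),\qquad \partial_iV=q_i\prod_{l\in S^*\setminus\{i\}}(1-\theta q_l).$$
For $i\in H$, comparing factors gives $\partial_iU_H\ge\partial_iV$. For $i\in T$, we use $1-(1-\epsilon)y\ge(1-y)^{1-\epsilon}\ge(1-y)e^{\epsilon y}$ for $y\in[0,1]$, and obtain
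$$\partial_iU_H\ge q_i\,e^{\theta(\epsilon q(S^*)-q(T))}\prod_{l\in H}(1-\theta q_l)\ge q_i\,e^{-\zeta}e^{-\theta q(T\setminus\{i\})}\prod_{l\in H}(1-\theta q_l)\ge(1-\zeta)\,\partial_iV.$$
Multiplying by $1-\epsilon$, summing over $i\in S^*$ and integrating over $\theta\in[0,1]$ proves (8). ■

## 6 Limits of Approximation

In this section all wages are equal and $C=0$, so the instances belong to the model of [VY16] with a linear cost. We first note that independence does not help the greedy algorithm. That algorithm repeatedly hires an individual of largest marginal profit, for as long as this profit is positive.

**Proposition 1** *There are best-shot instances with independent performances, equal wages and arbitrarily small $\delta$ on which the greedy algorithm earns at most $8\delta p^*$.*

The proof is in Appendix B.

Our hardness results use the following theorem [Hås99, Zuc07]: for every $\epsilon>0$, it is NP-hard to approximate the maximum independent set of an $n$-vertex graph within a factor $n^{1-\epsilon}$. We write $\alpha$ for the size of a maximum independent set.

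Borrowing a term from [Ste72], define the *process loss* of a team as
$$R(S)=\sum_{i\in S}u(\{i\})-u(S).$$
By (S), this is the expectation of a nonnegative quantity, and it is monotone in $S$. If every individual alone earns a profit $w$, then $p(S)=w|S|-R(S)$.

### 6.1 Best-Shot, Top-$m$ and CES Production Functions

**Theorem 6** *Let $f$ be the best-shot function, a top-$m$ function with $m$ fixed, or a CES function with fixed $\gamma>1$. Let $\epsilon>0$. Unless P = NP, no polynomial-time algorithm guarantees a profit of $\Omega(p^*/L^{1-\epsilon})$, or of $\Omega(p^*/n^{1-\epsilon})$, on all instances with independent performances and equal wages.*

**Proof** Set $m=1$ for best-shot and CES production. Each of our functions has three properties, for a rational constant $\kappa\in(0,1]$.

- (a) A single performance $y$ has output $y$.
- (b) For $m+1$ performances, their sum exceeds their output by at least $\kappa$ times their minimum.
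- (c) For any number of performances, their sum exceeds their output by at most the sum of the minima of all their $(m+1)$-element subsets.

Property (b) holds with $\kappa=1$ for top-$m$. For CES it holds with any $\kappa\le2-2^{1/\gamma}$, because $y+z-(y^\gamma+z^\gamma)^{1/\gamma}$ is nondecreasing in $z$. For (c), the output is at least the sum of the $m$ largest performances. Every other performance is the minimum of the subset that it forms with those $m$.

*The instance.* Given a graph on $\{1,\dots,n\}$, let
$$Q=\lceil2(n+1)^{2m+2}/\kappa\rceil,\qquad v_l=Q^{2l-1+2lm}\quad(l=1,\dots,n+1).$$
There is one individual for each vertex $i$. The performance $X_i$ has the following atoms, and is zero otherwise:

- the value $v_i$, with probability $Q^{1-2i}$, which we call its *own atom*;
- for each neighbour $l$ of $i$, the value $v_l$, with probability $Q^{-2l}$;
- the value $v_{n+1}$, with probability chosen so that $\mathbf E[X_i]=\bar u:=Q^{2(n+1)m-1}$.

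Atoms of the first two kinds contribute at most $nQ^{2nm}<\bar u$ to the mean. So the last probability lies between $0$ and $\bar u/v_{n+1}=Q^{-2(n+1)}$. There are at most $n+1$ atoms, each of probability at most $1/Q$, so this is a valid distribution.

Let $w=\kappa/n$, and set every wage to $\bar u-w$. By (a), $p(S)=w|S|-R(S)$. All numbers have $O(n\log n)$ bits.

*Profitable teams are sparse.* Suppose that $S$ contains a vertex $i$ and $m$ of its neighbours. These $m+1$ individuals all perform $v_i$ with probability $Q^{1-2i-2im}=1/v_i$. By (b) and monotonicity, $R(S)\ge\kappa$, and so $p(S)\le0$.

A team with positive profit therefore induces a subgraph of maximum degree below $m$. From it we can greedily extract an independent set of size at least $|S|/m\ge p(S)/(mw)$.

*Independent sets are profitable.* Let $S$ be an independent set. Choose $m+1$ of its members and one atom of each, and let $v_l$ be the smallest value chosen. We claim that $v_l$ times the product of the $m+1$ probabilities is at most $1/Q$.

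- Suppose that the own atom of vertex $l$ is among those chosen. The other $m$ members are not neighbours of $l$, so their atoms have larger values, and probabilities at most $Q^{-2l-1}$. The product is at most $v_lQ^{1-2l}Q^{-(2l+1)m}=Q^{-m}$.
- Otherwise, every chosen atom has probability at most $Q^{-2l}$. The product is at most $v_lQ^{-2l(m+1)}=Q^{-1}$.

There are at most $|S|n^m$ choices of members, and at most $(n+1)^{m+1}$ choices of atoms for each. By (c),
$$R(S)\le|S|(n+1)^{2m+1}/Q\le w|S|/2.$$
Hence $p^*\ge w\alpha/2$.

*Conclusion.* A team of profit $p^*/\rho$ yields an independent set of size at least $\alpha/(2m\rho)$. Since $u^*\le n\bar u$ and $p^*\ge w/2$, we have $L=O(n\log n)$. Either guarantee in the theorem would thus approximate the maximum independent set within $O(n^{1-\epsilon/2})$. ■

The margins in this reduction are exponentially small. By Theorem 5, NP-hardness of a constant-factor approximation at margins $2^{-\mathrm{polylog}(n)}$ would place NP in quasi-polynomial time.

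### 6.2 Total Production

Concave functions of total production satisfy the sufficient conditions of [VY16] for good test scores. For profit, however, they are strictly harder than the rest of the catalogue, unless P = NP.

**Theorem 7** *Let $d>0$ be a constant. Consider total production with a piecewise linear, increasing, concave function $g$ that is part of the input. Unless P = NP, no polynomial-time algorithm guarantees a profit of $p^*/L^d$ on all instances with independent performances and equal wages.*

The proof is in Appendix C.

## 7 Conclusion

For general submodular utilities, the guaranteed fraction of the optimum profit is proportional to the profit margin. With independent performances and best-shot, top-$m$ or nonlinear CES production, we showed that it is inversely proportional to the logarithm of the inverse margin, up to lower-order factors and assuming P ≠ NP. Replication test scores attain this rate, apart from an additive logarithm of the team size in the approximation factor. The underlying replication inequality holds for every production function that satisfies (S).

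Two questions remain open. The first is whether a constant factor is possible in polynomial time when the margin is only polynomially small. The second is the correct rate for total production, which Theorems 4 and 7 do not determine.

## References

[AS04] A. Ageev and M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Combinatorial Optimization*, 2004.

[AS74] R. Aumann and L. Shapley. *Values of Non-Atomic Games*. Princeton University Press, 1974.

[CCPV11] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Computing*, 2011.

[CHL+16] W. Chen, W. Hu, F. Li, J. Li, Y. Liu, and P. Lu. Combinatorial multi-armed bandit with general reward functions. In *Proc. of NIPS*, 2016.

[CS06] H. Chade and L. Smith. Simultaneous search. *Econometrica*, 2006.

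[DRY11] S. Dughmi, T. Roughgarden, and Q. Yan. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. In *Proc. of STOC*, 2011.

[DV03] D. Daley and D. Vere-Jones. *An Introduction to the Theory of Point Processes*, volume I. Springer, 2nd edition, 2003.

[FIMN13] U. Feige, N. Immorlica, V. Mirrokni, and H. Nazerzadeh. PASS approximation: A framework for analyzing and designing heuristics. *Algorithmica*, 2013.

[GLS88] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[Har60] T. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philosophical Society*, 1960.

[Hås99] J. Håstad. Clique is hard to approximate within $n^{1-\epsilon}$. *Acta Mathematica*, 1999.

[HFWK19] C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In *Proc. of ICML*, 2019.

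[JYY+21] T. Jin, Y. Yang, R. Yang, J. Shi, K. Huang, and X. Xiao. Unconstrained submodular maximization with modular costs: Tight approximation and application to profit maximization. *Proc. VLDB Endowment*, 2021.

[KPR98] J. Kleinberg, C. Papadimitriou, and P. Raghavan. Segmentation problems. In *Proc. of STOC*, 1998.

[KR15] J. Kleinberg and M. Raghu. Team performance with test scores. In *Proc. of ACM EC*, 2015.

[Liu26] Y. Liu. A PTAS for non-adaptive stochastic top-$k$ sum under general combinatorial constraints. arXiv:2609.03685, 2026.

[LS10] M. Langberg and L. Schulman. Universal $\epsilon$-approximators for integrals. In *Proc. of SODA*, 2010.

[LVY23] D. Lee, M. Vojnović, and S.-Y. Yun. Test score algorithms for budgeted stochastic utility maximization. *INFORMS J. Optimization*, 2023.

[MNPR20] A. Mehta, U. Nadav, A. Psomas, and A. Rubinstein. Hitting the high notes: Subset selection for maximizing expected order statistics. In *Proc. of NeurIPS*, 2020.

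[Owe72] G. Owen. Multilinear extensions of games. *Management Science*, 1972.

[SS21] D. Segev and S. Singla. Efficient approximation schemes for stochastic probing and prophet problems. In *Proc. of ACM EC*, 2021. Full version: arXiv:2007.13121.

[Ste72] I. Steiner. *Group Process and Productivity*. Academic Press, 1972.

[Sti61] G. Stigler. The economics of information. *J. Political Economy*, 1961.

[SVW17] M. Sviridenko, J. Vondrák, and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Mathematics of Operations Research*, 2017.

[SVY21] S. Sekar, M. Vojnović, and S.-Y. Yun. A test score-based approach to stochastic submodular optimization. *Management Science*, 2021.

[TW14] L. N. Trefethen and J. A. C. Weideman. The exponentially convergent trapezoidal rule. *SIAM Review*, 2014.

[VW22] M. Vojnović and Y. Wang. Sketching stochastic valuation functions. arXiv:2202.00190, 2022.

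[VY16] M. Vojnović and S.-Y. Yun. On the team selection problem. Technical Report MSR-TR-2016-7, Microsoft Research, 2016.

[Wei79] M. Weitzman. Optimal search for the best alternative. *Econometrica*, 1979.

[Zuc07] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 2007.

## A Checking Conditions for the Catalogue

**Condition (S)** For total production, the marginal output is $g(z+y)-g(z)$, where $z$ is the sum of $A$. It is nonnegative and nonincreasing in $z$. CES production is total production in the variables $y^\gamma$. For top-$m$, the marginal output is the positive part of $y$ minus the $m$-th largest element of $A$, taken as zero if absent. For success-probability production, it is $\phi(y)\prod_{z\in A}(1-\phi(z))$. So (S) holds in each case, and it is preserved by nonnegative mixtures.

**Disjunctive functions** For a success-probability function with $q_i=\mathbf E[\phi(X_i)]$,
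$$U_H(x)=1-\exp\Big(-\sum_{i\notin H}x_iq_i\Big)\prod_{i\in H}(1-x_iq_i).\tag{9}$$
This is concave in the coordinates outside $H$, and so is any nonnegative mixture of such functions. In particular, (C) holds.

Best-shot production is the integral over $t\ge0$ of the success-probability functions with $\phi(y)=\mathbf 1(y>t)$. For CES production, apply the identity
$$z^{1/\gamma}=\frac1{\gamma\,\Gamma(1-1/\gamma)}\int_0^\infty(1-e^{-sz})\,s^{-1-1/\gamma}\,ds\tag{10}$$
to $z=\sum_{y\in A}y^\gamma$, where $\Gamma$ now denotes the gamma function. This gives a mixture with $\phi(y)=1-e^{-sy^\gamma}$. In the same way, total production is disjunctive whenever $g$ is a mixture of the functions $1-e^{-sz}$, as are $\sqrt z$ and $\log(1+z)$.

**Top-$m$** Let $t_0=0$, and let $N_j$ count the performances of value at least $t_j$. The expected output is
$$\sum_{j=1}^M(t_j-t_{j-1})\,\mathbf E[\min\{m,N_j\}].\tag{11}$$
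In a Poisson team, $N_j$ is Poisson with mean $\lambda_x(j)$, which is linear in $x$. The derivative of $\mathbf E[\min\{m,N_j\}]$ with respect to this mean is $\Pr[N_j<m]$, which is decreasing. Hence (C) holds.

**Evaluating $U_H$** Formula (9) evaluates success-probability production. For best-shot and top-$m$ production, $N_j$ in (11) is a sum of independent Bernoulli variables and one Poisson variable. Its first $m$ probabilities can be computed by convolution.

For CES production, let $\Sigma$ be the sum of the $\gamma$-th powers of the performances. Its Laplace transform $\Psi$ is an explicit product. By (10), with $s=e^y$, we need the integral of $(1-\Psi(e^y))e^{-y/\gamma}$ over the real line. On the strip $|\mathrm{Im}\,y|<\pi/2$, this function is analytic and bounded in modulus by
$$\min\{2,\ \mathbf E[\Sigma]\,e^{\mathrm{Re}\,y}\}\;e^{-\mathrm{Re}\,y/\gamma}.$$
The truncated trapezoidal rule therefore gives $b$ bits of accuracy with a number of nodes polynomial in $b$ and the input size [TW14].

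## B Proof of Proposition 1

Let $q\ge5$ be an integer, and set every wage to $q-2$. One *safe* individual always performs $q$. Each of $q$ *risky* individuals performs $q+(q-2)q^3$ with probability $q^{-3}$, performs $q$ with probability $q^{-1}-q^{-3}$, and performs $0$ otherwise.

Alone, the safe individual earns a profit of $2$ and a risky individual earns $1$. After the safe individual is hired, the marginal utility of a risky one equals the wage. So the greedy algorithm stops with profit $2$. By submodularity, no team containing the safe individual earns more.

The team of all risky individuals has utility at least
$$q(1-1/e)+(q-2)q^3\big(q^{-2}-q^{-4}/2\big).$$
Its profit is thus at least $q(1-1/e)-1/2\ge q/2>2$.

An optimal team therefore consists of risky individuals. Each adds at most $1$ to the profit and $q-2$ to the cost, so $\delta\le1/(q-1)$. Also $u^*\le q(q-1)$, so $\delta\ge1/(2q)$. The greedy profit satisfies $2\le4p^*/q\le8\delta p^*$. ■

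## C Proof of Theorem 7

Let $r=\lceil2d\rceil$, and take a graph on $\{1,\dots,\nu\}$ with $\nu\ge2$. The individuals are the $r$-tuples of vertices, with repetition allowed, whose entries form an independent set. Their number $n$ satisfies $\nu\le n\le\nu^r$. Passing to tuples amplifies the approximation gap, as in the usual graph product. We will do this while using only $\nu$ scales of performance.

**The instance** Let $Q=2n^3(\nu+1)^3$ and $v_l=Q^{3l}$, and define
$$g(z)=z+\sum_{l=1}^\nu Q^{l-1}\min\{z,v_l\}.$$
The performance of an individual has the following atoms, and is zero otherwise:

- for each vertex $l$ in the tuple, a *large atom at $l$*, with value $v_l$ and probability $Q^{-2l}$;
- for each vertex $l$ adjacent to an entry of the tuple, a *small atom at $l$*, with value $v_l/n$ and probability $Q^{1-2l}$;
- one extra atom, with probability $Q^{-2\nu-1}$ and value at least $v_\nu$.

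No individual has both a large and a small atom at the same vertex, so there are at most $\nu+1$ atoms.

Beyond $v_\nu$, the function $g$ has slope one. Start with every extra atom at $v_\nu$, and raise these values until all $u(\{i\})$ equal the largest of them. Call this common value $\bar u$, so that $1\le\bar u\le Q^{O(\nu)}$. Set every wage to $\bar u-w$, where $w=1/n^2$. Then $p(S)=w|S|-R(S)$.

A team has a *conflict* if one member has a large atom and another has a small atom at the same vertex. It has no conflict exactly when the union of its tuples is an independent set.

**Teams with a conflict** Consider two members in conflict at $l$. They realize the two atoms with probability $Q^{1-4l}$. In that event, the $l$-th term of $g$ causes a loss of $Q^{l-1}v_l/n$. Hence $R(S)\ge1/n$, and $p(S)\le0$.

**Teams without a conflict** The linear term of $g$ causes no loss. Fix $l$. Every performance is either at most $v_l/n$ or at least $v_l$.

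If no member reaches $v_l$, then the total is at most $v_l$, and the $l$-th term causes no loss. If member $i$ reaches $v_l$, the loss is $Q^{l-1}\sum_{j\ne i}\min\{X_j,v_l\}$. By independence,
$$R(S)\le\sum_{l=1}^\nu\ \sum_{i,j\in S,\ i\ne j}Q^{l-1}\,\Pr[X_i\ge v_l]\ \mathbf E[\min\{X_j,v_l\}].$$
Bounding the contribution of each atom gives two estimates:

- $\Pr[X_i\ge v_l]\le(\nu+1)Q^{-2l}$, and this improves by a factor $Q$ unless $i$ has a large atom at $l$;
- $\mathbf E[\min\{X_j,v_l\}]\le(\nu+1)Q^{l+1}$, and this improves by a factor $Q$ unless $j$ has a small atom at $l$.

Without a conflict, at least one improvement applies to every term of the sum. Each term is then at most $(\nu+1)^2/Q$, so
$$R(S)\le|S|\,n(\nu+1)^3/Q=w|S|/2.$$
Hiring all tuples from a maximum independent set shows that $p^*\ge w\alpha^r/2$.

**Conclusion** Since $u^*\le n\bar u$ and $r$ is fixed, $L=O(\nu\log\nu)$. Suppose that a team $S$ earns at least $p^*/L^d$. It has no conflict, so the union $I$ of its tuples is an independent set, and
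$$|I|^r\ge|S|\ge\frac{p(S)}w\ge\frac{\alpha^r}{2L^d}.$$
Thus $|I|\ge\alpha/(2\sqrt L)$. This approximates the maximum independent set within $O(\sqrt{\nu\log\nu})$, which is NP-hard. ■
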